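# On Knowing When to Stop Learning Functions from Noisy Samples

Claude

*Autonomous unpublished manuscript*

*learning theory, noise, stopping rules*

Natarajan showed that Occam's Razor can learn functions on the reals under arbitrarily large additive noise, and halt with a guarantee of accuracy, provided the strength of the noise is known. We determine the optimal sample complexity of this task, including its leading constant, for every closed family of noise distributions. We then characterize what must be known about the noise. If the noise may vary with the sample point, knowing its strength in some metric is necessary. If it is identically distributed, the only obstacle is a factorization of its distribution, and for a generic distribution the strength need not be known at all.

## 1. Introduction

Suppose that we sample an arbitrary bounded function $f$ through additive noise, and must announce at some point that our hypothesis is within $\epsilon$ of $f$. We may be wrong with probability $\delta$, and we would like to halt early when $f$ has a short description, say of length $l$. The difficulty is that fine detail in $f$ looks like noise until it has been learned. Our main result is that the number $m$ of examples required is given, to first order, by

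$$m\,\mathcal E(l/m,\epsilon)=\log(1/\delta),$$

where $\mathcal E$ is defined by an optimization involving a single example. The formula accounts for both the actual noise and what is known about it in advance. One algorithm attains it for all noise distributions consistent with that knowledge.

Occam's Razor entered learning theory with Blumer et al. (1987). Linial et al. (1991) and Benedek and Itai (1994) study algorithms whose sample size depends on the target. Natarajan (1994) gives self-terminating algorithms for noisy real functions in two cases: the noise is bounded with zero mean and known variance, or it has a known range and known mass near each end. His proofs rest on metrics in which noise and error add. This leaves open whether such knowledge is necessary, and how many examples are needed.

Besides the sample complexity, we obtain three answers. (1) Every Baire function can be learned if and only if no admissible noise distribution is the convolution of an admissible one with a possible nonzero error. (2) If the noise may vary with the sample point within a convex family, learning is possible if and only if its strength is known in a suitable metric. (3) For identically distributed noise, that knowledge can often be dropped. Even when the noise is known only to be symmetric, an algorithm can halt if the noise happens to be normal. For variance $\sigma^2$, the coefficient of $\log(1/\delta)$ then rises from order $\sigma^4/\epsilon^4$ to $\exp(\Theta(\sigma^2/\epsilon^4))$.

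The closest work in statistics concerns honest confidence sets. Li (1989), Baraud (2004), and Robins and van der Vaart (2006) find their optimal order of magnitude when the noise level is known. Baraud (2004) and Carpentier et al. (2018) give negative results when it is not, and Barber (2020) does so for binary regression. Compton and Valiant (2025), Compton and Schramm (2026), and Wang and Gao (2026) adapt to unknown noise, but for targets known to lie in a parametric class. Song et al. (2025) analyze filtering by compression through a known channel. To our knowledge, neither the formula above nor the characterizations have appeared before.

Several of our tools are borrowed. The form of $\mathcal E$ descends from the sequential tests of Chernoff (1959) and Degenne and Koolen (2019). Testing in the weak topology goes back to Zeitouni and Gutman (1991) and Dembo and Peres (1994). We average successive Bayes forecasts as in Yang and Barron (1999), and use the covering argument of Wyner (1975) and Han and Verdú (1993). Our results concern sample complexity only. Unlike those of Natarajan, our algorithms are not designed to be computationally efficient.

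## 2. Preliminaries

A *target* is a Baire, that is Borel, function $f:[0,1]\to[-1,1]$. By Borel isomorphism, we may replace the domain with any uncountable compact metric space. EXAMPLE returns $(x,f(x)+N)$, where $x$ has an unknown distribution $P$ and $N$ is independent of $x$ with distribution $\nu$. Fix $1\le p<\infty$ and $0<\epsilon<1$, and write $L_p(f,h,P)=(\int|f-h|^p\,dP)^{1/p}$. Logarithms are natural.

The a priori knowledge is a set $\mathcal N$ of distributions containing $\nu$. We regard its members as distributions on $\overline{\mathbf R}=[-\infty,\infty]$, and assume that $\mathcal N$ is weakly closed, hence compact.

An *algorithm* is a measurable, possibly randomized, rule that calls EXAMPLE and may halt with a function $h$ into $[-1,1]$. It is $(\epsilon,\delta)$-*sound* if, for all $P$, all targets $f$ and all $\nu\in\mathcal N$,

$$\mathbf{Pr}\{\text{it halts and }L_p(f,h,P)>\epsilon\}\le\delta .$$

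The Baire functions are *learnable under* $\mathcal N$ if for all $\epsilon,\delta$ some sound algorithm halts almost surely for all $P$, $f$ and $\nu\in\mathcal N$.

A *hypothesis class* is a countable set $G$ of targets with a complexity measure $l$ satisfying $\sum_g e^{-l(g)}\le1$. Put

$$l_{\min}(f,\eta,P)=\min\{l(g)\mid g\in G,\ L_1(f,g,P)\le\eta\}.$$

This is always finite for $\eta>0$ if $G$ consists of the piecewise linear functions with rational vertices.

We write $D$ for the Kullback-Leibler divergence, $I$ for mutual information, and $A(\phi)$ for $\int\phi\,dA$. For every $A$-integrable $\phi$,

$$D(A\|B)\ge A(\phi)-\log B(e^\phi).\tag{1}$$

On a compact metric space, $D(A\|B)$ is the supremum of the right side over continuous $\phi$. It is therefore jointly lower semicontinuous, Dupuis and Ellis (1997).

A *scenario* $S$ is the distribution of a pair $(W,V)$, with $W$ in some compact metric space $\mathcal W$ and $V\in[-1,1]$. Think of $V$ as the value of the target at a new point, and of $W$ as what the learner knows about that value. Let $S_\nu$ be the distribution of $(W,V+N)$ for independent $N\sim\nu$. For $u:\mathcal W\to[-1,1]$, put

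$$I_\nu(S)=I(V;V+N\mid W),\qquad \mathrm{err}(u,S)=\big(\mathbf E|u(W)-V|^p\big)^{1/p}.$$

For continuous $u$, the *alternatives* to $u$ form the compact set

$$\mathrm{Alt}(u,\epsilon)=\{S'_{\nu'}\mid \nu'\in\mathcal N,\ S'\text{ a scenario on }\mathcal W,\ \mathrm{err}(u,S')\ge\epsilon\}.$$

These are the observations that could arise if $u$ were inaccurate. Define

$$J_\nu(S,\epsilon)=\sup_{u\text{ continuous}}\ \min_{B\in\mathrm{Alt}(u,\epsilon)}D(S_\nu\|B),\qquad 
\mathcal E_\nu(R,\epsilon)=\inf_{S:\ I_\nu(S)\le R}J_\nu(S,\epsilon).$$

The function $\mathcal E_\nu$ is nonincreasing in $R$ and nondecreasing in $\epsilon$.

For a finite class $G$, consider the expected number of examples sought by an algorithm under noise $\nu$, in the worst case over $P$ and $f\in G$. Take the infimum over $(\epsilon,\delta)$-sound algorithms, and then the supremum over classes with $|G|\le e^l$. Call the result $m_\nu(l,\epsilon,\delta)$. Note that soundness is required for all targets, and not only those in $G$.

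**Theorem 1:** Let $\nu\in\mathcal N$ and $\alpha,\beta>0$. For all but countably many $\epsilon$,

$$\lim_{n\to\infty}\frac{m_\nu(\alpha n,\epsilon,e^{-\beta n})}{n}=\inf\{M>0\mid M\,\mathcal E_\nu(\alpha/M,\epsilon)>\beta\},$$

where $\inf\emptyset=\infty$. The limit is attained by an algorithm that knows $\mathcal N$ but not $\nu$.

The next two sections prove the upper and lower bounds.

## 3. An Optimal Learning Algorithm

**Theorem 2:** Algorithm $A_1$ below is $(\epsilon,\delta)$-sound. Let $\nu\in\mathcal N$, $R\ge0$ and $0<\kappa<\mathcal E_\nu(R,\epsilon)$. There are $\eta>0$ and $C$, independent of $G$, $l$, $P$, $f$ and $\delta$, such that its expected sample complexity under noise $\nu$ is at most

$$\max\left\{\frac{l_{\min}(f,\eta,P)}{R+\eta},\ \frac{\log(1/\delta)}{\kappa}\right\}+C .$$

In words, the algorithm forecasts each value before seeing its label, giving more weight to simpler hypotheses. It halts once the record of forecasts and labels rules out every alternative. Thus each example serves for both learning and testing.

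Let $\Pi$ be the compact space of distributions on $[-1,1]$. Fix three uniformly dense sequences of continuous functions, indexed by the positive integers:

$$\psi_a:[-1,1]\times\overline{\mathbf R}\to\mathbf R,\qquad \phi_j:\Pi\times\overline{\mathbf R}\to\mathbf R,\qquad u_k:\Pi\to[-1,1].$$

Each $\psi_a$ is a guess at the log-likelihood. The forecast $W_{a,t}(x)\in\Pi$ is the distribution of $g(x)$ when $g\in G$ is drawn with probability proportional to

$$\exp\Big(-l(g)+\sum_{s<t}\psi_a(g(x_s),y_s)\Big).$$

The evidence against a distribution $B$ on $\Pi\times\overline{\mathbf R}$ is

$$\Lambda_{a,m}(B)=\sup_j\Big\{\sum_{t\le m}\phi_j(W_{a,t}(x_t),y_t)-m\log B(e^{\phi_j})-j\Big\}.$$

> **Algorithm $A_1$**
> **input** $\epsilon,\delta$;
> **for** $m=1,2,\dots$ **do**
> &emsp;call EXAMPLE to get $(x_m,y_m)$;
> &emsp;**if** for some $a,k$, $\Lambda_{a,m}(B)>\log(1/\delta)+a$ for all $B\in\mathrm{Alt}(u_k,\epsilon)$
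> &emsp;**then** for the first such pair, output $h(x)=\frac1m\sum_{t\le m}u_k(W_{a,t}(x))$ and halt;
> **end**

By compactness, whenever the halting condition holds it is witnessed by finitely many $j$. The rule is therefore measurable.

Given the first $t-1$ examples, let $S_{a,t}$ be the distribution of $(W_{a,t}(x),f(x))$ for a new $x\sim P$. Let $\bar S_{a,m}$ be the average of $S_{a,1},\dots,S_{a,m}$.

**Claim 1:** $A_1$ is sound.

**Proof:** For fixed $a$ and $j$,

$$\exp\sum_{t\le m}\Big(\phi_j(W_{a,t}(x_t),y_t)-\log (S_{a,t})_\nu(e^{\phi_j})\Big)$$

is a positive martingale of mean one. The probability that it ever exceeds $e^{a+j}/\delta$ is at most $\delta e^{-a-j}$, and these bounds sum to less than $\delta$. Outside these events, concavity of the logarithm gives

$$\Lambda_{a,m}\big((\bar S_{a,m})_\nu\big)\le\log(1/\delta)+a\quad\text{for all }a,m.$$

On halting, $(\bar S_{a,m})_\nu$ is therefore not an alternative to $u_k$. By Jensen's inequality, $L_p(f,h,P)\le\mathrm{err}(u_k,\bar S_{a,m})<\epsilon$. □

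Now fix $\nu,R,\kappa$ as in the theorem. Let $\mathcal U_n$ be the set of scenarios $S$ on $\Pi$ such that, for some $k$,

$$\min_{B\in\mathrm{Alt}(u_k,\epsilon)}\ \max_{j\le n}\ \{S_\nu(\phi_j)-\log B(e^{\phi_j})\}>\kappa+1/n .$$

These sets are open and increase with $n$.

**Claim 2:** If $J_\nu(S,\epsilon)>\kappa$, then $S\in\mathcal U_n$ for some $n$.

**Proof:** Choose $u$ such that $D(S_\nu\|B)>\kappa$ for all its alternatives $B$. The same holds for every $u_k$ sufficiently close to $u$. Otherwise, compactness and lower semicontinuity would yield in the limit an alternative to $u$ with divergence at most $\kappa$.

Fix such a $k$. The sets of $B$ on which the displayed maximum exceeds $\kappa+1/n$ are open, increase with $n$, and cover $\mathrm{Alt}(u_k,\epsilon)$. By compactness, one of them covers it. □

Since $\nu$ need not have a density, we round the labels. Fix a metric for $\overline{\mathbf R}$. For each $n$, choose finitely many points $z$ and continuous functions $\chi_z>0$ with sum one, such that rounding $y$ to $z$ with probability $\chi_z(y)$ moves every $y$ by at most $1/n$ in expectation. For $v\in[-1,1]$ and $w\in\Pi$, put $c_z(v)=\mathbf E\chi_z(v+N)$ and $c_z(w)=\int c_z\,dw$. These are continuous and bounded away from zero. Define

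$$K_n(S)=\int\sum_z c_z(v)\log\frac{c_z(v)}{c_z(w)}\,dS(w,v).$$

**Claim 3:** For some $n$, every $S$ with $K_n(S)\le R+1/n$ lies in $\mathcal U_n$.

**Proof:** Otherwise, take $S_n\notin\mathcal U_n$ with $K_n(S_n)\le R+1/n$, and pass to a subsequence converging to some $S$. Given $(W,V)$, draw $\tilde V$ from the distribution $W$. Then $K_n(S_n)$ is the divergence between $(W,V,V+N)$ and $(W,V,\tilde V+N)$ under $S_n$, after rounding the last coordinates.

These two distributions converge to their unrounded counterparts under $S$. Writing $\delta_v$ for the point mass at $v$, lower semicontinuity gives

$$\int D(\delta_v*\nu\,\|\,w*\nu)\,dS(w,v)\le R.$$

The integral does not increase if $w*\nu$ is replaced by the true conditional distribution of $V+N$ given $W=w$, and it then equals $I_\nu(S)$. Hence $I_\nu(S)\le R$ and $J_\nu(S,\epsilon)>\kappa$. By Claim 2, $S$ lies in some open set $\mathcal U_{n_0}$. So $S_n\in\mathcal U_{n_0}\subseteq\mathcal U_n$ for large $n$ in the subsequence, a contradiction. □

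**Proof of Theorem 2:** Take $n$ from Claim 3 and put $\gamma=1/(5n)$. Choose $a$ with $\psi_a$ within $\gamma$ of $\sum_z\chi_z(y)\log c_z(v)$, and write $W_t=W_{a,t}(x_t)$. The normalizing constants of the weights telescope, so that for every $g\in G$,

$$\sum_{t\le m}\log\int e^{\psi_a(v,y_t)}\,dW_t(v)\ \ge\ \sum_{t\le m}\psi_a(g(x_t),y_t)-l(g).$$

By Hölder's inequality, $\int\prod_z c_z(v)^{\chi_z(y)}dw(v)\le\prod_z c_z(w)^{\chi_z(y)}$. Therefore

$$\sum_{t\le m}\sum_z\chi_z(y_t)\log\frac{c_z(g(x_t))}{c_z(W_t)}\le l(g)+2\gamma m.\tag{2}$$

By uniform continuity, we can choose $0<\eta\le\gamma$ so that $L_1(f,g,P)\le\eta$ implies

$$\int\max_z|\log c_z(f(x))-\log c_z(g(x))|\,dP\le\gamma.$$

Let $g$ attain $l_{\min}(f,\eta,P)$. The $t$-th term of (2) is bounded, and its mean given the past is at least $K_n(S_{a,t})-\gamma$. By Azuma's inequality, except with probability $(n+1)e^{-cm}$,

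$$K_n(\bar S_{a,m})\le\frac{l(g)}m+4\gamma,\qquad \frac1m\sum_{t\le m}\phi_j(W_t,y_t)\ge(\bar S_{a,m})_\nu(\phi_j)-\gamma\quad(j\le n).$$

Here $c>0$ depends only on $n$ and the fixed functions.

If $m\ge l(g)/(R+\eta)$, the first inequality and Claim 3 put $\bar S_{a,m}$ in $\mathcal U_n$. For some $k$, the second then gives $\Lambda_{a,m}(B)\ge m(\kappa+4\gamma)-n$ for all $B\in\mathrm{Alt}(u_k,\epsilon)$. If also $m\ge\log(1/\delta)/\kappa$ and $m>(n+a)/(4\gamma)$, the algorithm has halted by time $m$. Summing the exceptional probabilities over $m$ proves the theorem. □

## 4. A Matching Lower Bound

A sound algorithm remains sound when the values of the target are drawn afresh at each example. Devices of this kind are familiar from impossibility proofs, for instance Barber (2020).

**Lemma 1:** Let $A$ be an $(\epsilon,\delta)$-sound algorithm on the domain $\mathcal W\times[0,1]$. Feed it independent examples $((W,Z),V+N')$, where $(W,V)\sim S'$, $Z$ is uniform, $N'\sim\nu'\in\mathcal N$, and these three are independent. The probability that $A$ halts with an $h$ satisfying $\mathbf E|h(W,Z)-V|^p>\epsilon^p$ is at most $\delta$. The expectation is over a new example, with $h$ fixed.

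**Proof:** Write $V=F(W,\xi)$, with $F$ Borel and $\xi$ uniform and independent of $W$. Divide $[0,1]$ into $n$ equal cells. For independent uniform $\xi_1,\dots,\xi_n$, define the random target

$$f_n(w,z)=F(w,\xi_i)\quad\text{for $z$ in cell }i.\tag{3}$$

Fix $m$. The first $m$ examples of $f_n$ can be coupled to equal those in the lemma unless two fall in the same cell, which has probability at most $m^2/n$.

An output $h$ computed from these examples is independent of the $\xi_i$ of the unvisited cells. Each cell contributes at most $2^p/n$ to $L_p^p(f_n,h,P)$. Given the examples and $h$, this error thus has mean within $2^pm/n$ of $\mathbf E|h(W,Z)-V|^p$, and variance $O(1/n)$. Apply soundness to $f_n$, let $n\to\infty$, and then let $m\to\infty$. □

The algorithm is free to choose its output, so we need a finite list of alternatives that defeats every choice. Let $S$ be a scenario and $Q$ the distribution of its $W$. Let $\mathcal K$ be the weakly compact set of $u\in L_2(Q)$ with $|u|\le1$.

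**Claim 4:** Suppose $\epsilon<\epsilon_0<1$ and $J_\nu(S,\epsilon_0)<\kappa_1$. There are finitely many pairs $(S^i,\nu_i)$ with $\nu_i\in\mathcal N$ and $D(S_\nu\|S^i_{\nu_i})<\kappa_1$, such that every $u\in\mathcal K$ has $\mathrm{err}(u,S^i)>\epsilon$ for some $i$. The $W$-marginal of each $S^i$ is absolutely continuous with respect to $Q$.

**Proof:** Fix $u\in\mathcal K$, and let $s$ be the essential supremum of $|u|$. Take $T$ large and $\gamma$ small. Choose a continuous $\tilde u$ with $|\tilde u|\le s$ and $\int|u-\tilde u|\,dQ\le\gamma/T$. By definition, there are $S''$ and $\nu'\in\mathcal N$ with

$$\mathrm{err}(\tilde u,S'')\ge\epsilon_0,\qquad D(S_\nu\|S''_{\nu'})\le J_\nu(S,\epsilon_0).$$

Write the $W$-marginal of $S''$ as $r\,dQ$ plus a singular part. Let $\theta(w)=\min\{1,T/r(w)\}$, with $\theta=0$ on a $Q$-null set carrying the singular part. One of the sets $\{u>s-\gamma\}$ and $\{-u>s-\gamma\}$ has positive $Q$-measure. Form $S'$ by keeping $\theta S''$ and spreading the remaining mass over that set in proportion to $Q$, with $V=-1$ or $V=1$ respectively.

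Since $S'_{\nu'}\ge\theta S''_{\nu'}$, the divergence grows by at most $\int\log(1/\theta)\,dQ\le1/T$. On the retained part, whose density is at most $T$, replacing $\tilde u$ by $u$ changes the $p$-th power of the error by $O(\gamma)$. Each unit of moved mass contributed at most $(1+s)^p$, and now contributes at least $(1+s-\gamma)^p$. For suitable $T$ and $\gamma$, therefore, $D(S_\nu\|S'_{\nu'})<\kappa_1$ and $\mathrm{err}(u,S')>\epsilon$.

The set $\{u'\in\mathcal K\mid\mathrm{err}(u',S')\le\epsilon\}$ is convex and norm closed, hence weakly closed. As $u$ varies, the complements of these sets cover $\mathcal K$, and finitely many suffice. □

**Theorem 3:** Let $\nu\in\mathcal N$, $R>R_0\ge0$, $\epsilon<\epsilon_0<1$ and $\kappa>\mathcal E_\nu(R_0,\epsilon_0)$. There are a distribution $P$, classes $G_m$ of at most $e^{mR}$ functions, and numbers $\zeta_m\to0$ with the following property. For every $(\epsilon,e^{-m\kappa})$-sound algorithm, there is an $f\in G_m$ on which, under noise $\nu$, it halts within $m$ examples with probability at most $\zeta_m$.

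**Proof:** Choose $S$ with $I_\nu(S)\le R_0$ and $J_\nu(S,\epsilon_0)<\kappa_1<\kappa$. Let $P$ be the product of $Q$ and the uniform distribution. Call the source of Lemma 1 built from $(S,\nu)$ the *ideal source*.

We first show that the algorithm rarely halts on the ideal source. For an output $h$, put $\bar h(w)=\int h(w,z)\,dz$. Let $H_i$ be the event that the algorithm halts within $m$ examples and $\mathrm{err}(\bar h,S^i)>\epsilon$, with $S^i$ from Claim 4. These events cover the event of halting within $m$ examples.

By Jensen's inequality and Lemma 1, $H_i$ has probability at most $e^{-m\kappa}$ under the source built from $(S^i,\nu_i)$. Under the ideal source, its probability is therefore at most

$$e^{m\kappa_1}e^{-m\kappa}+\mathbf{Pr}\Big\{\sum_{t\le m}\log\frac{dS_\nu}{dS^i_{\nu_i}}(W_t,y_t)>m\kappa_1\Big\}.$$

This tends to zero by the law of large numbers, and does not depend on the algorithm.

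We next construct a small class that imitates the ideal source. Draw $T=\lfloor e^{mR}\rfloor$ independent functions as in (3), using $S$ and $m^3$ cells. Except with probability $1/m$, the sample points lie in distinct cells. Condition on such points, and let $\pi_w$ be the distribution of $V$ given $W=w$. The $T$ vectors of function values are then independent, each with distribution $\prod_t\pi_{w_t}$.

Let $\lambda_i$ be the density of the labels under the $i$-th function, with respect to $\prod_t(\pi_{w_t}*\nu)$. It exists because $I_\nu(S)$ is finite. For fixed labels, the $\lambda_i$ are independent with mean one. Take $R_0<R_1<R$, and split each $\lambda_i$ according to whether it exceeds $e^{mR_1}$. The lower parts have variance at most $e^{mR_1}$. Averaging over the points and labels of the ideal source,

$$\mathbf E\Big|\frac1T\sum_i\lambda_i-1\Big|\le\sqrt{e^{mR_1}/T}+2\,\mathbf E\{\lambda_1;\ \lambda_1>e^{mR_1}\}.$$

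The last expectation is the probability that a sum of $m$ independent copies of a variable of mean $I_\nu(S)$ exceeds $mR_1$. So both terms tend to zero. For some choice of the $T$ functions, the first $m$ examples of a randomly chosen one are thus within $o(1)$ of the ideal source in total variation. Let these functions be $G_m$. □

**Proof of Theorem 1:** Let $M(\epsilon)$ be the infimum in the statement, and note that $M\mathcal E_\nu(\alpha/M,\epsilon)$ is nondecreasing in $M$. If $M>M(\epsilon)$, apply Theorem 2 with $l(g)=\alpha n$, $R=\alpha/M$ and $\kappa=\beta/M$. It bounds the sample complexity by $Mn+C$.

If $M<M_0<M(\epsilon_0)$ for some $\epsilon_0>\epsilon$, apply Theorem 3 with $R=\alpha/M$, $R_0=\alpha/M_0$, $\kappa=\beta/M$ and $m=\lfloor Mn\rfloor$. It gives the lower bound $(1-o(1))Mn$. The two bounds agree wherever the monotone function $M(\epsilon)$ is continuous from the right, which is at all but countably many points. □

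**Example 1:** Let $p=2$, and let the noise be known to be normal with mean zero and variance $\sigma^2$. For $0\le r<\epsilon^2$,

$$\lim_{\sigma\to\infty}\sigma^4\,\mathcal E_\nu\big(r/(2\sigma^2),\epsilon\big)=(\epsilon^2-r)^2/4 .$$

In this limit of large noise, the equation of the introduction becomes

$$\epsilon^2=2\sigma^2\left(\frac lm+\sqrt{\frac{\log(1/\delta)}m}\right).$$

For the upper bound on $\mathcal E_\nu$, take $W$ constant and $V=\pm\sqrt r$ with a fair sign, so that $I_\nu(S)\le r/(2\sigma^2)$. The choice $V'=\pm\epsilon$ is an alternative to every $u$. The density of $\pm a+N$ relative to $N$ is $e^{-a^2/2\sigma^2}\cosh(ay/\sigma^2)$, and expanding it gives divergence $(\epsilon^2-r)^2/(4\sigma^4)+o(\sigma^{-4})$.

For the lower bound, condition on $W$ and let $\bar v$ and $s^2$ be the mean and variance of $V$. Apply (1) to the joint and product distributions of $V$ and $V+N$, with the function $(v-\bar v)(y-\bar v)/\sigma^2$. Using $e^t\le1+t+t^2$ for $|t|\le1$, the mutual information is at least $s^2(1/(2\sigma^2)-9/\sigma^4)$ when $\sigma^2\ge6$. So every scenario with $I_\nu(S)\le r/(2\sigma^2)$ admits a continuous $u$ with $\mathrm{err}(u,S)^2\le r+o(1)$.

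Now apply (1) with $\phi=-\theta(y-u(w))^2$ and $\theta=(\epsilon^2-r)/(2\sigma^4)$. Since

$$\mathbf Ee^{-\theta(t+N)^2}=(1+2\theta\sigma^2)^{-1/2}e^{-\theta t^2/(1+2\theta\sigma^2)},$$

every alternative has divergence at least $\theta(\epsilon^2-r)-\theta^2\sigma^4-o(\sigma^{-4})$, as required.

## 5. What Must Be Known About the Noise

Call $\nu$ *reducible in* $\mathcal N$ if $\nu=\nu'*\mu$, where $\nu'\in\mathcal N$, $\mu\ne\delta_0$, and $\mu$ is supported on $[-1-a,1-a]$ for some $a\in[-1,1]$. Thus $\mu$ is a possible distribution of the error of the constant hypothesis $a$.

**Theorem 4:** Let $\nu\in\mathcal N$ be a distribution on $\mathbf R$.

(a) If $\nu$ is irreducible, then $\mathcal E_\nu(0,\epsilon)>0$ for every $\epsilon$. With the rational piecewise linear functions as hypotheses, $A_1$ has finite expected sample complexity under noise $\nu$ for every Baire target and every $P$.

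(b) If $\nu$ is reducible and $\epsilon$ is small, there is a constant target on which every $(\epsilon,\delta)$-sound algorithm halts with probability at most $2\delta$, under noise $\nu$ and uniform $P$.

In particular, if all members of $\mathcal N$ are distributions on $\mathbf R$, the Baire functions are learnable under $\mathcal N$ if and only if every member is irreducible.

**Proof:** (a) Take scenarios $S_n$ with $I_\nu(S_n)=0$ and $J_\nu(S_n,\epsilon)\to\mathcal E_\nu(0,\epsilon)$. The translates of $\nu$ are distinct, so in each scenario $V$ is almost surely a function of $W$. Choose a continuous $u_n$ with $\mathbf E|u_n(W)-V|\le1/n$, and an alternative to $u_n$ with divergence at most $J_\nu(S_n,\epsilon)$.

Replacing $W$ by $u_n(W)$ in both distributions does not increase the divergence. Passing to a subsequential limit, we obtain variables $U,U',V'$ in $[-1,1]$ and independent noise $N'\sim\nu'\in\mathcal N$ such that $\mathbf E|U'-V'|^p\ge\epsilon^p$ and

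$$D\big((U,U+N)\,\|\,(U',V'+N')\big)\le\mathcal E_\nu(0,\epsilon).\tag{4}$$

If the right side is zero, condition on the first coordinate being $a$. This gives $\nu=\nu'*\mu_a$ for almost every $a$, where $\mu_a$ is the distribution of $V'-a$ given $U'=a$. With positive probability $\mu_a\neq\delta_0$, so $\nu$ is reducible. The statement about $A_1$ is Theorem 2 with $R=0$.

(b) Let $\nu=\nu'*\mu$, let $\Delta\sim\mu$, and take $2\epsilon<(\mathbf E|\Delta|^p)^{1/p}$. The examples of the constant target $a$ are also those of Lemma 1, with $V=a+\Delta$ and noise $\nu'$. No output is within $\epsilon$ of both $a$ and $V$. By soundness and Lemma 1, each of the two failures has probability at most $\delta$. □

Taking the difference of the two coordinates in (4) shows that for some $\nu'\in\mathcal N$ and some $\mu$ on $[-2,2]$,

$$\int|t|^p\,d\mu\ge\epsilon^p\quad\text{and}\quad D(\nu\|\nu'*\mu)\le\mathcal E_\nu(0,\epsilon).\tag{5}$$

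Both families of Natarajan (1994) meet the criterion. A convolution that preserves the mean and the variance is trivial, and so is one that preserves both ends of the range.

### 5.1 Noise that varies with the sample point

Now allow the noise at $x$ to have any distribution $\nu_x\in\mathcal N$, depending measurably on $x$. Here Natarajan's hypothesis is necessary, once general measures of distortion are admitted.

**Theorem 5:** Let $\mathcal N$ be convex. The Baire functions are learnable under such noise if and only if, for every $\eta>0$, there is a continuous $\rho:[-1,1]\times\overline{\mathbf R}\to\mathbf R$ such that for all $u,v\in[-1,1]$ and all $N\sim\nu\in\mathcal N$,

$$\mathbf E\rho(v,v+N)\le\eta,\qquad \mathbf E\rho(u,v+N)\ge|u-v|^p.\tag{6}$$

Condition (6) says that the strength of the noise, measured by $\rho$, is known to within $\eta$, and that any larger error shows in the distortion. For known variance $c$ and $p=2$, take $\rho=(y-u)^2-c$ on the range of the labels.

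**Proof:** Suppose (6) holds with $\eta=\epsilon^p/2$, and let $G$ be the rational piecewise linear functions. Output the simplest $g\in G$ satisfying

$$\frac1m\sum_{t\le m}\rho(g(x_t),y_t)+\|\rho\|_\infty\sqrt{\frac{2\big(l(g)+\log(m(m+1)/\delta)\big)}m}\le\epsilon^p,$$

as soon as one exists. This is sound by Hoeffding's inequality and a union bound. It halts almost surely, since a $g$ close enough to $f$ in $L_1$ has expected distortion below $\epsilon^p$.

Conversely, suppose no $\rho$ satisfies (6) for some $\eta$. Let $T$ range over distributions of triples $(U,V,\nu)\in[-1,1]^2\times\mathcal N$, and let $T_0$ range over those with $U=V$. In each case draw $N$ from $\nu$. Put

$$\Phi(\rho;T,T_0)=\mathbf E_T\big\{|U-V|^p-\rho(U,V+N)\big\}+\mathbf E_{T_0}\rho(U,V+N).$$

For every $\rho$ we have $\max_{T,T_0}\Phi>\eta$, since otherwise $\rho$ plus a constant would satisfy (6). The function $\Phi$ is affine and continuous in $\rho$ and in $(T,T_0)$, and the pairs form a compact convex set. By the minimax theorem of Sion (1958), one pair has $\Phi\ge\eta$ for all $\rho$. Hence $(U,V+N)$ has the same distribution under $T$ and $T_0$, while $\mathbf E_T|U-V|^p\ge\eta$.

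Under either, the conditional distribution of $N$ given $(U,V)$ lies in the closed convex set $\mathcal N$. Run the algorithm on the target $f(u,z)=u$, with $z$ uniform and with $u$ and the noise drawn from $T_0$. The same examples arise from $T$. The proof of Lemma 1 applies to them, taking the noise at $(u,z)$ to have the conditional distribution given $(U,V)=(u,f_n(u,z))$. If $2\epsilon<\eta^{1/p}$, no output is within $\epsilon$ of both $U$ and $V$. So a sound algorithm halts with probability at most $2\delta$. □

### 5.2 Noise of unknown strength

We return to identically distributed noise. Let $\mathcal N_b$ be the set of all distributions of mean zero on $[-b,b]$. This is Natarajan's first family, with the variance withheld.

**Claim 5:** If $b>1$, the irreducible distributions form a dense $G_\delta$ subset of $\mathcal N_b$.

**Proof:** We adapt the argument of Parthasarathy et al. (1962). The distributions that are reducible by a factor with $\int|t|\,d\mu\ge1/k$ form a compact set, so the irreducible ones form a $G_\delta$.

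Call a finite set *spread* if its diameter exceeds 2 and its positive differences are distinct. The members of $\mathcal N_b$ with spread support are dense. Indeed, take a fine spread set containing $\pm b$, split each mass between its two neighbors so as to preserve the mean, and mix in small equal masses at $\pm b$.

If such a $\nu$ equals $\nu'*\mu$, one factor is a point mass, for otherwise a difference would repeat. If it is $\nu'$, the support of $\mu$ is too wide. If it is $\mu$, the means force $\mu=\delta_0$. □

By contrast, if $b\le1$, every $\nu\ne\delta_0$ is reducible as $\delta_0*\nu$. In this sense large noise is easier to certify than small noise. The uniform distribution is reducible for every $b$, being the sum of independent terms $\pm b2^{-k}$.

**Example 2:** For noise that has passed through a limiter, the coefficient of $\log(1/\delta)$ is polynomial. Let $p=1$ and $2<d\le b$. Let $\nu\in\mathcal N_b$ be supported on $[-d,d]$, with atoms of mass at least $\gamma$ at $\pm d$ and no other atoms. Although the learner knows none of this,

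$$\mathcal E_\nu(0,\epsilon)\ge 2\epsilon^2/(2b+4+16/\gamma^2)^2 .$$

To see this, take $\nu'$ and $\mu$ from (5), and let $\tau$ be the total variation distance between $\nu$ and $\nu'*\mu$. By Pinsker's inequality, it suffices to show $\epsilon\le(2b+4+16/\gamma^2)\tau$. We may assume $\tau\le\gamma^2/8$.

Draw independent $N_1,N_2\sim\nu'$ and $\Delta_1,\Delta_2\sim\mu$. The pair $(N_1+\Delta_1,N_2+\Delta_2)$ equals $(-d,d)$ with probability at least $\gamma^2-2\tau$. Exchanging $\Delta_1$ and $\Delta_2$ preserves its distribution and its sum. Outside an event of probability $2\tau$, a pair with sum zero is $(-d,d)$ or $(d,-d)$. The exchange cannot turn the first into the second, since $|\Delta_1-\Delta_2|\le4<2d$. Hence

$$\sum_a\mu\{a\}^2\,\nu'\{-d-a\}\,\nu'\{d-a\}\ge\gamma^2-4\tau\ge\gamma^2/2.$$

For some $a$, both of these atoms of $\nu'$ therefore have mass at least $\gamma^2/2$. Any $\Delta\ne a$ moves one of them outside $[-d,d]$, so $\mathbf{Pr}\{\Delta\ne a\}\le2\tau/\gamma^2$. Comparing means gives $|\mathbf E\Delta|\le2(b+2)\tau$. Thus

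$$\epsilon\le\mathbf E|\Delta|\le|\mathbf E\Delta|+2\,\mathbf E|\Delta-a|\le(2b+4+16/\gamma^2)\tau.$$

By the theorem of Cramér (1936), every factor of a normal distribution is normal, so a bounded factor is a point mass. Normal noise can therefore be certified without being assumed. The next theorem gives the cost.

**Theorem 6:** Let $\mathcal N$ consist of all distributions symmetric about zero, let $p\le2$, and let $\nu$ be normal with mean zero and variance $\sigma^2\ge1$. There are absolute constants $c,C,\epsilon_1>0$ such that for $\epsilon\le\epsilon_1$,

$$\exp(-C\sigma^2/\epsilon^4)\le\mathcal E_\nu(0,\epsilon)\le\exp(-c\sigma^2/\epsilon^4).$$

Moreover, every $(\epsilon,1/4)$-sound algorithm has expected sample complexity at least $\exp(c\sigma^2/\epsilon^4)$ on the target $f=0$ with uniform $P$.

**Proof:** For the first inequality we use truncation and a zero-free disc, as in Sapogov's stability theorem; see Linnik and Ostrovskii (1977). Take $\nu'$ and $\mu$ from (5). Put $r=10/\epsilon^2$, $\omega=\sigma^2r^2$ and $T=10\sigma^2r$. Suppose that the total variation distance $\tau$ between $\nu$ and $\nu'*\mu$ is at most $e^{-20\omega}$.

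Let $\lambda$ be the convolution of $\mu$ with the restriction of $\nu'$ to $[-T,T]$. The discarded mass is at most $\tau+\nu\{|y|>T-2\}\le\tau+2e^{-32\omega}$. So $\int|d\lambda-d\nu|\le5e^{-20\omega}$. As $\lambda$ is supported on $[-T-2,T+2]$, for complex $|z|\le r$ we have

$$\Big|\int e^{zy}d\lambda-e^{\sigma^2z^2/2}\Big|\le5e^{-8\omega}+2e^{-40\omega}<e^{-\omega/2}\le\big|e^{\sigma^2z^2/2}\big| .$$

Hence the factor $M(z)=\int e^{zt}d\mu(t)$ has no zeros in this disc.

Carathéodory's inequality states that an analytic function vanishing at zero, with real part at most $K$ on $|z|\le r$, has $n$-th coefficient at most $2K/r^n$ in modulus. Applied to $\log M$ with $K=2r$, it shows that $\mu$ has variance at most $8/r$. By the symmetry of $\nu'$, the mean of $\mu$ is that of $\lambda$ normalized, which is at most $10(T+2)e^{-20\omega}\le1/r$ in modulus. Thus $\int t^2d\mu\le9/r<\epsilon^2$, contrary to (5). So $\tau>e^{-20\omega}$, and Pinsker's inequality gives the first bound.

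For the second, we construct an almost exact factorization. Let $\varphi_v$ be the centered normal density of variance $v$. Put $s=2\epsilon$, let $\mu$ be $\varphi_{s^2}$ conditioned on $[-1,1]$, and define $M$ as before. For small $\epsilon$, $\int|t|\,d\mu>\epsilon$. Now set

$$r=1/(8s^2),\qquad \omega=\sigma^2r^2,\qquad v=\sigma^2-s^2,\qquad T=vr/2 .$$

For $|z|\le2r$, the part of $\int e^{zt}\varphi_{s^2}(t)\,dt$ with $|t|>1$ has modulus at most

$$2e^{|z|-1/(2s^2)}\le2e^{-7/(32s^2)}\,\big|e^{s^2z^2/2}\big|.$$

For small $\epsilon$, the function $H(z)=e^{s^2z^2/2}/M(z)$ is therefore analytic and within $1/10$ of one on this disc. Define the real and even function

$$q(y)=\frac1{2\pi}\int_{-r}^re^{-ity-vt^2/2}H(it)\,dt .$$

Then $(q*\mu)(y)=\frac1{2\pi}\int_{-r}^re^{-ity-\sigma^2t^2/2}dt$. For $|y|\le T$, this equals $\varphi_{\sigma^2}(y)$ up to relative error $e^{-3\omega/8}$.

To see that $q$ is positive for $|y|\le T$, move the contour to $\mathrm{Im}\,t=-y/v$. At $t=a-iy/v$ the exponential factor is $e^{-y^2/2v}e^{-va^2/2}$, which is positive. The two vertical sides contribute at most $re^{-vr^2/2}$, whereas $\varphi_v(y)\ge(2\pi v)^{-1/2}e^{-vr^2/8}$. So $\varphi_v/2\le q\le2\varphi_v$ on $[-T,T]$ for small $\epsilon$.

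Let $q_0$ be $q$ restricted to $[-T,T]$. Let $q_1(y)=\varphi_{\sigma^2}(|y|-1)$ for $|y|\ge T-2$, and zero otherwise. For $|y|\le T-1$ we have $q_0*\mu=q*\mu$. For $|y|>T-1$ we have $q_1*\mu\ge\varphi_{\sigma^2}$. By normal tail bounds, the mass of $q_1$ and the mass of $q_0*\mu$ outside $[-T+1,T-1]$ are both $e^{-\Omega(\omega)}$. Normalizing $q_0+q_1$ thus gives a symmetric $\nu'$ with

$$\nu'*\mu\ge(1-\tau)\nu,\qquad \tau=e^{-\Omega(\omega)}=e^{-\Omega(\sigma^2/\epsilon^4)}.$$

Take $W$ constant and $V=0$. Since $\mu$ is symmetric, $V'\sim\mu$ is more than $\epsilon$ from every hypothesis. Hence $\mathcal E_\nu(0,\epsilon)\le-\log(1-\tau)$.

Finally, by Lemma 1, an $(\epsilon,1/4)$-sound algorithm halts with probability at most $1/4$ on labels drawn from $\nu'*\mu$. On the target zero with noise $\nu$, it therefore halts within $m$ examples with probability at most $1/4+m\tau$. Taking $m=\lfloor1/(4\tau)\rfloor$ proves the last statement. □

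### 5.3 Application to filtering

The proof of Claim 1 uses only the fact that each forecast is computed from earlier examples. The stopping rule thus remains sound when the forecasts come from any other method, such as an efficient Occam approximation or a practical compression algorithm, although the sample complexity may then be larger. On new examples, the residuals of such a filter are distributed as the noise convolved with the filter's error. Comparing their strength with that of the noise is one way to exclude a large error. Example 2 shows that their shape can be enough.

## 6. Conclusion

We determined, to first order, how the complexity of a target, the required confidence, and the knowledge of the noise together fix the cost of learning with a guarantee. Knowing the noise strength is necessary when the noise can vary from point to point, and generically unnecessary when it cannot. The constants $\eta$ and $C$ of Theorem 2 come from compactness. Making them explicit, and attaining the optimal constant efficiently, remain open.
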